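# Almost Lipschitzian Optimal Solutions in Infinite-dimensional Convex Programs with Finitely Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider convex programs in a separable Hilbert space with $m<\infty$ linear equality constraints and possibly several optimal solutions. Under uniform sub- and super-quadratic growth conditions and a first-order condition, an optimal solution can be chosen, on any ball of right-hand sides, with modulus of continuity $O(t(\log 1/t)^{0.49})$. For every $m\ge3$ we construct such a program for which no choice has modulus $O(t(\log 1/t)^{\beta})$ with $\beta<1/3$. Both statements follow from results on selections of Lipschitz multifunctions from $\mathbb R^m$ to the closed convex subsets of a Hilbert space. The exact exponent is not determined.

**Keywords:** Convex programming, stability, quadratic growth, Lipschitz selection, sweeping process, velocity averaging.

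## 1. Introduction

Hilout [9], carrying the work of Janin and Gauvin [10] over to Hilbert spaces, bounded the displacement of the optimal solution of a convex program when its equality constraints are perturbed in a fixed direction. His growth conditions force the solution to be unique. We allow several solutions, as in [5]. The solution set then remains Lipschitz, and a Lipschitz optimal solution exists along each line. We ask how regular a single optimal solution can be in all directions at once.

Hilbert spaces are real and separable, with scalar product $(\cdot,\cdot)$, norm $|\cdot|$ and distance $d$. Let $f$ be a continuous convex function on a Hilbert space $H$, let $A:H\to\mathbb R^m$ be bounded, linear and onto, and put $A^\sharp=A^*(AA^*)^{-1}$. The problem is
$$\text{Minimize } f(x)\ \text{ subject to } Ax=y. \tag{1}$$
Its value is $v(y)$, and its solution set $S(y)$ is assumed nonempty for every $y$. Directional derivatives are written $Df(x,h)$ and $Dv(y,h)$. We suppose that there are $\rho,R>0$ such that the following hold for all $y_0,h\in\mathbb R^m$, $x_0\in S(y_0)$ and $x\in H$.

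**H1** (super-quadratic growth): $f(x)\ge f(x_0)+Df(x_0,x-x_0)+\frac\rho2\,d(x,S(y_0))^2$.

**H2** (sub-quadratic growth): $f(x)\le f(x_0)+Df(x_0,x-x_0)+\frac R2|x-x_0|^2$.

**H3**: the set $\Sigma(f,h)=\{\sigma\in\partial f(x_0):(\sigma,A^\sharp h)>Dv(y_0,h)\}$ is empty.

Condition H3 is case ii) of [9, Theorem 3.2]. It holds when $f$ is Gâteaux differentiable at the optimal solutions.

A multifunction $F:\mathbb R^m\rightrightarrows H$ is called *$\kappa$-Lipschitz* if its values are nonempty, closed and convex, and $d(x,F(y'))\le\kappa|y-y'|$ whenever $x\in F(y)$. A map $s$ is an *$r$-selection* if $d(s(y),F(y))\le r$ for all $y$, and a *selection* if this holds with $r=0$. Its modulus is $\omega_s(t)=\sup\{|s(y)-s(y')|:|y-y'|\le t\}$.

When a selection is built scale by scale, each dyadic scale contributes a correction of bounded slope. Even orthogonal corrections then lead to the modulus $t(\log1/t)^{1/2}$. Our main result, Theorem 3.1, goes below this square-root barrier, with an exponent independent of $m$ and $H$. Theorem 3.2 applies it to (1). Theorem 4.1 shows that for $m\ge3$ the exponent cannot be smaller than $1/3$.

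## 2. Quadratic estimates

In §§2 and 3, the positive constants $C,c$ depend only on $m$, and $K$ is an integer larger than such a constant. Linear maps carry the Hilbert–Schmidt norm.

Fix a subspace $P\neq\{0\}$ of $\mathbb R^m$. We write $D_P,\Delta_P$ for the derivative and the Laplacian along $P$, and $\mathcal P_r=\exp(r^2\Delta_P/2)$.

Let $\omega$ be a standard Gaussian vector in $P$. For $|k|\le K$, let $\omega_k$ be a stationary Ornstein–Uhlenbeck process in $P$ with covariance $e^{-2^k|t|}I$. All these are independent, and we keep only the samples that are continuous and of at most linear growth. Define a random path by
$$\gamma(0)=0,\qquad \dot\gamma(t)=\omega+K^{-1/2}\sum_{|k|\le K}\omega_k(t).$$
Its velocity is Gaussian with covariance at most $4I$.

A *field* is a random map $q$ from $\mathbb R^m$ to a Hilbert space. It is *adapted* if it depends only on the past, that is, on $\omega$ and the $\omega_k(t)$ with $t\le0$. With $\vartheta_t$ the time shift, put
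$$U_tq(y)=(q\circ\vartheta_t)(y+\gamma(t)),\qquad \|q\|=\big(\mathbb E\sup_y|q(y)|^4\big)^{1/4}.$$
The $U_t$ form a group of isometries, and $U_{-t}$ preserves adapted fields for $t\ge0$.

We use the following fact on sweeping processes [14, 6]. Let the nonempty closed convex sets $Q(t)$ move in the Hausdorff distance with speed at most $|\dot\gamma(t)|$. Let $\psi(t,x)$ be continuous, and uniformly Lipschitz in $x$. Then
$$\dot x+\psi(t,x)+\nu=0,\qquad \nu(t)\text{ in the normal cone to }Q(t)\text{ at }x(t),$$
has a unique locally absolutely continuous solution from each feasible initial point, and $|\nu|\le|\psi|+|\dot\gamma|$ a.e.

The first lemma combines recursive regularization, as in [1], with averaging over random partitions, as in [12].

**Lemma 2.1.** *There is a random variable $W\ge1+|\dot\gamma(0)|$, with $\mathbb EW^8\le C$, having the following property. If $F$ is 1-Lipschitz and $d(a,F(y))\le7$ for all $y$, then some adapted field $x$ satisfies*
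$$d(x(y),F(y))\le2^{-K},\quad |x-a|\le W,\quad \operatorname{Lip}x\le CK^2W,\quad \Big|\frac d{dt}U_tx\Big|\le2W\circ\vartheta_t .$$

*Proof.* Take $o$ uniformly distributed in $[0,K^{-2}]^m$. For $0\le k\le K$, let $p_k$ be the centre of the cube containing $y$ in the grid $o+K^{-2}2^{-k}\mathbb Z^m$. Put $x_{-1}=a$ and solve successively, on $[-T,\infty)$,
$$\dot x_k+\psi_k+\nu_k=0,\qquad \psi_k=\sum_{j=0}^k2^j(x_k-x_{j-1}),$$
with $\nu_k$ normal to $F(p_k+\gamma(t))$ at $x_k$. The initial point is the projection of $x_{k-1}(-T)$ on $F(p_k+\gamma(-T))$.

Let $z_k=x_k-x_{k-1}$, and let $\mu=|\dot\gamma|+\max_k|\psi_k|$, extended by zero before $-T$. Put $d_0=7$ and $d_k=CK^{-2}2^{-k}\ge|p_k-p_{k-1}|$ for $k\ge1$. With $\psi_{-1}=\nu_{-1}=0$, we have
$$\psi_k-\psi_{k-1}=(2^{k+1}-1)z_k,\qquad (\nu_k-\nu_{k-1},z_k)\ge-2d_k\mu .$$
Hence $|z_k(-T)|\le d_k$ and
$$\tfrac12\tfrac d{dt}|z_k|^2+2^k|z_k|^2\le2d_k\mu .$$
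Let $\mathcal A_k\mu(t)=2^{k+1}\int_0^\infty e^{-2^{k+1}s}\mu(t-s)\,ds$. Put $\alpha_0=1/2$, $\alpha_k=1/(2K)$ for $k\ge1$, and $\mathcal A=\sum\alpha_k\mathcal A_k$. Integration gives
$$2^k|z_k|\le C\alpha_k(1+\mathcal A_k\mu)^{1/2}.$$
Since $|\psi_k|\le2\sum_j2^j|z_j|$, it follows that $\mu\le C+|\dot\gamma|+\frac12\mathcal A\mu$. Iterating,
$$\mu\le W(t):=\sum_{j\ge0}2^{-j}\mathcal A^j(C+|\dot\gamma|)(t).$$
As $\mathcal A$ is convolution with a probability density, $W=W(0)$ has the required moment, and $W(t)=W\circ\vartheta_t$. Moreover,
$$2^k|z_k|\le w_k:=C\alpha_k(1+\mathcal A_kW)^{1/2},\qquad \sum_kw_k\le W,\qquad |\dot x_k|\le2W. \tag{2}$$

For two initial times, the distances $\delta_k$ between the corresponding solutions satisfy $\dot\delta_k\le\sum_{j\le k}2^j(\delta_{j-1}-\delta_k)$, with $\delta_{-1}=0$. They therefore decay exponentially, while $W(t)$ grows at most linearly. So the solutions converge as $T\to\infty$, and (2) passes to the limit.

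Let $x(y)$ be the mean over $o$ of the limiting value $x_K(0)$. This field is adapted, and $|x-a|\le W$. Convexity gives $d(x(y),F(y))\le2^{-K}$. The law of the grids is translation invariant, so $U_tx(y)$ is the mean of $x_K(t)$. This proves the last estimate of the lemma.

Finally, if $y,y'$ lie in the same cube of level $k$, they give the same $z_k$. They lie in different cubes with probability at most $CK^22^k|y-y'|$. By (2), $|x(y)-x(y')|\le CK^2W|y-y'|$. ∎

The next lemma says that, up to a divergence, $K$ scales carry an energy of about $K^{1/2}$ only. Its Fourier estimate is a form of velocity averaging [8].

**Lemma 2.2.** *Let $\xi$ be an adapted field with $\|\xi\|\le1$, $\|U_t\xi-\xi\|\le|t|$ and $\mathbb E(\operatorname{Lip}\xi)^4\le K^8$. Put $X=\mathbb E\xi$. There is a Lipschitz map $Y:\mathbb R^m\to P$ such that, a.e.,*
$$|D_P\mathcal P_{2^{-K}}X|^2\le CK^{1/2}\log^2K+\operatorname{div}Y,\qquad |Y|+|DY|\le CK^7 .$$

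*Proof.* For a scalar function $b$, let $[b]$ be the infimum of $\|Y\|_{W^{1,\infty}}$ over the maps $Y:\mathbb R^m\to P$ with $\operatorname{div}Y=b$. Integrating $\partial_r\mathcal P_rb=r\Delta_P\mathcal P_rb$ gives
$$[b-\mathcal P_\ell b]\le C\ell\,\|b\|_{W^{1,\infty}}. \tag{3}$$

*Step 1: spatial scales.* Put $w_r=D_P\mathcal P_rX$ and $b_r=r^2|D_Pw_r|^2$. Then
$$|w_{2^{-K}}|^2=|w_1|^2+\int_{2^{-K}}^1\big(2b_r-r^2\Delta_P|w_r|^2\big)\frac{dr}r. \tag{4}$$
Since $|X|\le1$ and $|DX|\le CK^2$, we have, for $r\le1$,
$$|w_1|\le C,\qquad [r^2\Delta_P|w_r|^2]\le CK^4,\qquad \|b_r\|_{W^{1,\infty}}\le CK^4/r. \tag{5}$$

*Step 2: time scales.* Put
$$q_\tau=(\xi-U_{-\tau}\xi)/\tau,\qquad e_\tau=\mathbb E|q_\tau|^2,\qquad a_\tau=\mathbb E|q_\tau-q_{2\tau}|^2.$$
We have $\|q_\tau\|\le\min(1,2/\tau)$ and $\|\operatorname{Lip}q_\tau\|_{L^4}\le2K^2/\tau$. Hence $\|a_\tau\|_{W^{1,\infty}}\le CK^2/\tau$. As $q_{2\tau}=\frac12(q_\tau+U_{-\tau}q_\tau)$, the parallelogram law gives
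$$a_\tau=e_\tau-e_{2\tau}+\tfrac12\big(\mathbb EU_{-\tau}|q_\tau|^2-e_\tau\big).$$
By stationarity, $\mathbb EU_{-t}q=\mathbb Eq(\cdot-\gamma(t))$ for every field $q$. The last term is thus the divergence of $-\frac12\mathbb E\big(\gamma(\tau)\int_0^1|q_\tau(\cdot-s\gamma(\tau))|^2ds\big)$, whose $W^{1,\infty}$ norm is at most $CK^2$. Together with (3), this gives
$$[\mathcal P_\ell a_\tau-(e_\tau-e_{2\tau})]\le CK^4\qquad(\ell\le4K^2\tau). \tag{6}$$

*Step 3: comparison of the two.* Let $n$ be a power of 2 in $[K^{3/2},2K^{3/2})$. Let $\tau\in[2^{-K},1)$ be a power of 2, and take $\tau\le r<2\tau$ and $\ell=K^2\tau$. We claim that
$$\mathcal P_\ell b_r\le CK^{1/2}\log K\sum_{\tau\le\tau'<n^3\tau}\mathcal P_{4\ell}a_{\tau'}+\frac CK, \tag{7}$$
where $\tau'$ runs over powers of 2.

Given the past, $\gamma(t)$ is Gaussian for $t\ge0$, with a mean $m_t$ and a deterministic covariance $\sigma_t^2I$. Here $m_t-t\omega$ is independent of $\omega$. The process $\omega_k$ with $1\le2^kt\le2$ shows that $\sigma_t\ge ctK^{-1/2}$ for $2^{-K}\le t\le2^K$. For such $t$ and adapted $q$, we get
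$$\mathbb EU_{-t}q=\mathcal P_{\sigma_t}\mathbb Eq(\cdot-m_t),\qquad |D_P^2\mathbb EU_{-t}q|\le CKt^{-2}\|q\|. \tag{8}$$

Put $T=n\tau$, $\bar q=q_{n^3\tau}$ and $q=q_\tau-\bar q$. Since $\|U_t\bar q-\bar q\|\le2|t|/(n^3\tau)$, we have
$$X=\tau\sum_{j=0}^{n-1}\mathbb EU_{-j\tau}q+\mathbb EU_{-T}\xi+T\,\mathbb EU_{-T}\bar q+\mathcal R,\qquad |\mathcal R|\le2\tau/n .$$
Also $U_{-T}\xi=U_{-2^K}\xi+\sum t\,U_{-t}q_t$, summed over the powers of 2 in $[T,2^K)$. By (8), the operator $rD_P^2\mathcal P_r$ sends each of the last three terms of $X$ to a function bounded by $CK/n$. Hence
$$b_r\le2|\mathcal Tq|^2+\frac CK,\qquad \mathcal Tq=r\tau\sum_{j=0}^{n-1}D_P^2\mathcal P_r\,\mathbb Eq(\cdot-\gamma(j\tau)).$$

The operator $\mathcal T$ acts on each translate of $P$. If $\tilde q$ is adapted and square integrable on such a translate, the Fourier transform of $\mathcal T\tilde q$ at $\zeta$ has norm
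$$r|\zeta|^2e^{-r^2|\zeta|^2/2}\,\big|\mathbb E\big(\hat{\tilde q}(\zeta)\,\phi_\zeta\big)\big|,\qquad \phi_\zeta=\tau\sum_{j<n}e^{-\mathrm i(\zeta,m_{j\tau})-\sigma_{j\tau}^2|\zeta|^2/2}.$$
Integrating first in $\omega$, we find
$$\mathbb E|\phi_\zeta|^2\le\tau^2\sum_{j,j'}e^{-c|\zeta|^2j^2\tau^2/K}e^{-|\zeta|^2(j-j')^2\tau^2/2}\le CK^{1/2}(\tau+|\zeta|^{-1})^2 .$$
By Cauchy–Schwarz and Plancherel, $\int|\mathcal T\tilde q|^2\le CK^{1/2}\int\mathbb E|\tilde q|^2$.

Apply this to the restriction of $q$ to a ball of radius $2\ell$ in a translate of $P$. On the concentric ball of radius $\ell$, the rest of $q$ contributes at most $Cne^{-cK}$ to $|\mathcal Tq|$. This follows from the Gaussian tails of $\gamma$ and $\mathcal P_r$, since $\ell/T\ge K^{1/2}/2$. Writing $\mathcal M_\ell$ for the mean over balls of radius $\ell$ parallel to $P$, we obtain
$$\mathcal M_\ell b_r\le CK^{1/2}\mathcal M_{2\ell}\mathbb E|q|^2+C/K .$$
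The kernels satisfy $\mathcal P_\ell\le C\mathcal P_{2\ell}\mathcal M_\ell$ and $\mathcal P_{2\ell}\mathcal M_{2\ell}\le C\mathcal P_{4\ell}$. Moreover $\mathbb E|q|^2\le C\log K\sum a_{\tau'}$. This proves (7).

*Step 4.* In (4), replace $b_r$ by $\mathcal P_\ell b_r$. By (3) and (5), the total change has seminorm $[\cdot]$ at most $CK^7$. Now apply (7), and then (6), which adds a term of seminorm at most $CK^{11/2}\log^2K$. What remains consists of $O(\log K)$ telescoping sums of the $e_\tau-e_{2\tau}$, each at most 1, multiplied by $CK^{1/2}\log K$. ∎

## 3. Almost Lipschitz stability

Let $F$ be 1-Lipschitz. Put
$$\Lambda=K^{22},\qquad \theta=2^{-K}\Lambda^{-3},$$
and let $p$ be the least even integer with $2^p\ge\Lambda$. On symmetric $m\times m$ matrices we use the norm $\Phi(g)=(\operatorname{tr}g^p)^{1/p}$, for which $\Phi(I)\le2$.

We say that $h$ is *of type $(r,E)$* if it is a Lipschitz $r$-selection of $F$ and some symmetric matrix function $g$ satisfies
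$$Dh^*Dh\le g\ \text{ a.e.},\qquad \Phi(g)\le E,\qquad \operatorname{Lip}g\le\frac1{\Lambda^2r}.$$

We refine $h$ by a correction that is almost normal to it, in the spirit of Nash [15]. A small change of variable in $h$ cancels the divergence in Lemma 2.2.

**Lemma 3.1.** *If $h$ is of type $(r,E)$ with $\Lambda\le E\le2\Lambda$, there is $h'$ of type $(\theta r,\,E+CK^{1/2}\log^2K)$ with $|h'-h|\le CK^{11}r$.*

*Proof.* Rescaling both variables, we take $r=1$. Fix a smooth probability density $\varphi$, supported in the unit ball, which is the square of a smooth function. Put $\varphi_\epsilon=\epsilon^{-m}\varphi(\cdot/\epsilon)$.

*Step 1: choice of $P$.* Fix $y_0$. Let $g_0$ be obtained from $g(y_0)+2I$ by raising to $E/2$ the eigenvalues that are smaller. Since $2^p\ge\Lambda$,
$$\Phi(g_0)\le E+C,\qquad \tfrac12\Lambda I\le g_0\le3\Lambda I,\qquad Dh^*Dh\le g_0\ \text{ on }B(y_0,2\Lambda^2).$$
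The gradient of $\Phi$ at $g_0$ is $M=(g_0/\Phi(g_0))^{p-1}$. It satisfies $M\le I$, and its largest eigenvalue is at least $1/m$. Let $P$ be spanned by the eigenvectors of $M$ with eigenvalue at least $K^{-4}$.

*Step 2: local selections.* For $u\in\mathbb R^m$, compose $F$ with the projection on $\bar B(u,6)$ and apply Lemma 2.1 with $a=h(u)$. The resulting field $x_u$ is measurable in $u$, because the sweeping processes depend continuously on their data. Let $\chi$ be a smooth cutoff equal to 1 on $B(0,5)$ and supported in $B(0,6)$. Put
$$\xi_u(y)=\chi(y-u)\,(x_u(y)-h(u)).$$
We regard $\xi=(\xi_u)_u$ as one field with values in $L^2(\mathbb R^m;H)$. Since $W$ does not depend on $u$, the field $\xi/C$ satisfies the hypotheses of Lemma 2.2. Write $X=\mathbb E\xi=(X_u)_u$.

On $B(u,5)$, the map $h(u)+X_u$ is a $2^{-K}$-selection. Put $\epsilon_j=K^22^{-K-j}$, and let $J\le C\log K$ be the first index with $\epsilon_J\le\theta$. Define
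$$Z^0=(h(u)+X_u)*\varphi_{\epsilon_0},\qquad Z^{j+1}=\big(\operatorname{proj}_{F(\cdot)}Z^j\big)*\varphi_{\epsilon_{j+1}}.$$
By convexity, $Z^0$ is a $2\epsilon_0$-selection and $Z^j$ is an $\epsilon_j$-selection for $j\ge1$. Hence $Z^{j+1}-Z^j*\varphi_{\epsilon_{j+1}}$ is bounded by $2\epsilon_j$, and its derivative by $C$. Put $\bar\varphi=\varphi_{\epsilon_0}*\dots*\varphi_{\epsilon_J}$. Then $Z_u=Z^J$ is a $\theta$-selection on $B(u,4)$, where
$$|Z_u-h(u)|\le C,\qquad |DZ_u-D(X_u*\bar\varphi)|\le C\log K. \tag{9}$$

Let $\Theta=D(X*\bar\varphi)^*D(X*\bar\varphi)$. Then $|\Theta|\le CK^4$ and $\operatorname{Lip}\Theta\le CK^42^K$. We have $|X-\mathcal P_{2^{-K}}X|\le C\epsilon_0$, so the choice of $P$ gives
$$\operatorname{tr}(M\Theta)\le|D_P(X*\bar\varphi)|^2+C\le2|D_P\mathcal P_{2^{-K}}X|^2*\bar\varphi+C .$$
Convolving the conclusion of Lemma 2.2 with $\bar\varphi$, we obtain a smooth map $Y:\mathbb R^m\to P$ with
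$$\operatorname{tr}(M\Theta)\le CK^{1/2}\log^2K+\operatorname{div}Y,\qquad |Y|+|DY|+2^{-K}|D^2Y|\le CK^7. \tag{10}$$

*Step 3: orthogonal insertion.* Put $\bar h=h*\varphi$ and, for $|u-y|<2$,
$$e(y,u)=\int\varphi(u-u')\,\big(Z_{u'}(y)-h(u')\big)\,du'.$$
For every such $u$, the point $\bar h(u)+e(y,u)$ lies within $\theta$ of $F(y)$. By (9),
$$|e|+|D_ue|\le C,\qquad D_ye^*D_ye\le C(\Theta+\log^2K\,I).$$

Let $V=-\frac12C_0(Mg_0)^{-1}Y$, where $C_0$ is the constant of (11) below. Since $Y$ takes its values in $P$, we have $|V|+|DV|\le CK^{-11}\le1/2$. For $y\in B(y_0,\Lambda^2)$, define $u=u(y)\in\bar B(y,1)$ by
$$u+g_0^{-1}D\bar h(u)^*e(y,u)=y+V(y).$$
As $|D\bar h|+|D^2\bar h|\le CK^{11}$, the second term and its derivative in $u$ are $O(K^{-11})$. The contraction principle and the implicit function theorem give a unique smooth solution, with $|Du|\le C$. Put
$$s(y)=\bar h(u(y))+e(y,u(y)).$$
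This is a $\theta$-selection, and $|s-h|\le CK^{11}$.

Fix a unit vector $w$. Write $w'=Du\,w$, $w''=w+DV\,w$, $B=D\bar h(u)$ and $q=D_ye\,w+D_ue\,w'$, so that $Ds\,w=Bw'+q$. Differentiating the equation for $u$, and using the convexity of the quadratic form $g_0$, we get
$$(g_0w'',w'')\ge(g_0w',w')+2(Bw',q)+2\big(e,D^2\bar h(w',w')\big).$$
Let $\sigma^2=\int|Dh(u-u')w'-Bw'|^2\varphi(u')\,du'$. Then $\sigma^2\le(g_0w',w')-|Bw'|^2$. Since $|D\varphi|^2\le C\varphi$, we also have
$$|D^2\bar h(w',w')|=\Big|\int\big(Dh(u-u')w'-Bw'\big)\,D\varphi(u')w'\,du'\Big|\le C\sigma .$$
Consequently $|Ds\,w|^2\le(g_0w'',w'')+|q|^2-\sigma^2+C\sigma$, which gives
$$Ds^*Ds\le\Gamma:=(I+DV)^*g_0(I+DV)+C_0(\Theta+\log^2K\,I). \tag{11}$$
Only the bound $|V|+|DV|\le1/2$ was used here, so the choice of $C_0$ is not circular.

*Step 4: cancellation.* We have $|\Gamma-g_0|\le CK^{11}$ and $\operatorname{Lip}\Gamma\le CK^{11}2^K$. Differentiating $\operatorname{tr}g^p$ twice shows that $D^2\Phi(g)(Q,Q)\le Cp|Q|^2/\Phi(g)$. As $p\le C\log K$, it follows that
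$$\Phi(\Gamma)\le\Phi(g_0)+2\operatorname{tr}(Mg_0DV)+C_0\operatorname{tr}(M\Theta)+C\log^2K .$$
Now $2\operatorname{tr}(Mg_0DV)=-C_0\operatorname{div}Y$. By (10),
$$\Phi(\Gamma)\le E+CK^{1/2}\log^2K .$$

*Step 5: gluing.* Take a smooth partition of unity $(\chi_i)$ subordinate to balls $B(y_i,\Lambda^2)$, with $\sum|D\chi_i|\le C\Lambda^{-2}$. Let $s_i,\Gamma_i$ be constructed as above on these balls, and put
$$h'=\sum\chi_is_i,\qquad g'=\sum\chi_i\Gamma_i+I.$$
Then $h'$ is a $\theta$-selection and $|h'-h|\le CK^{11}$. Since $Dh'=\sum\chi_iDs_i+O(\Lambda^{-3/2})$, we have $Dh'^*Dh'\le g'$. The convexity of $\Phi$ gives the required bound on $\Phi(g')$. Finally, $\operatorname{Lip}g'\le\Lambda2^K=1/(\Lambda^2\theta)$. ∎

Lipschitz selections are known to exist when $m=1$ [14]. They also exist when $H$ is finite-dimensional, through the Steiner point [3], with a constant that grows with the dimension; values of bounded dimension are treated in [7]. In infinite dimension, no uniformly continuous rule selects a point from every bounded closed convex set [16].

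For a given Lipschitz multifunction into a Hilbert space, the nearest-point selection is locally Hölder of order $1/2$ [2], and approximate Lipschitz selections are constructed in [4]. Messerschmidt [13] asks how much regularity beyond continuity a selection can have, and obtains selections that are pointwise Lipschitz on a dense set. The following bound holds uniformly.

**Theorem 3.1.** *Let $F:\mathbb R^m\rightrightarrows H$ be $\kappa$-Lipschitz. On every closed ball of radius $\delta$, $F$ has a selection $s$ with*
$$\omega_s(t)\le C\kappa\,t\Big(\log\frac{4\delta}t\Big)^{0.49}\qquad(0<t\le2\delta),$$
*where $C$ depends only on $m$.*

*Proof.* Normalize to $\kappa=\delta=1$ with centre 0, and compose $F$ with the projection on the unit ball. A constant map $h_0\in F(0)$ is of type $(1,\Lambda)$.

Start from a fixed large $K$ and apply Lemma 3.1 $\lfloor c\Lambda K^{-1/2}\log^{-2}K\rfloor$ times, so that $E$ stays below $2\Lambda$. The last map satisfies $Dh^*Dh\le2\Lambda I$. Now replace $K$ by $2K$. The constant matrix $2\Lambda I$ allows us to start again from $E=(2K)^{22}$. We continue in this way indefinitely.

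We obtain $r_j$-selections $h_j$. If $K_j$ is the parameter used in passing from $h_j$ to $h_{j+1}$, then
$$\operatorname{Lip}h_{j+1}\le2K_j^{11},\quad |h_{j+1}-h_j|\le CK_j^{11}r_j,\quad r_{j+1}\le2^{-K_j}r_j,\quad K_{j+1}\le2K_j.$$
Thus $h_j$ converges uniformly to a selection $s$, and $|s-h_{j+1}|\le CK_j^{11}r_{j+1}$. For $r_{j+1}<t\le r_j$, it follows that $\omega_s(t)\le CK_j^{11}t$.

Unless $K_j$ is the initial value, the steps made with the parameter $K_j/2$ give
$$\log(1/t)\ge cK_j^{45/2}\log^{-2}K_j.$$
Since $22/45<0.49$, the estimate follows for $t\le1$. For larger $t$, use $\omega_s(2)\le2\omega_s(1)$. ∎

**Theorem 3.2.** *Assume H1–H3. On every closed ball of radius $\delta$ in $\mathbb R^m$, problem (1) has an optimal solution $x(y)$ such that, for $y\ne y'$,*
$$|x(y)-x(y')|\le C\sqrt{\frac R\rho}\;\|A^\sharp\|\,|y-y'|\Big(\log\frac{4\delta}{|y-y'|}\Big)^{0.49},$$
*where $C$ depends only on $m$.*

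*Proof.* Let $x_0\in S(y_0)$, $x\in S(y)$ and $h=y-y_0$. By H3, $Df(x_0,A^\sharp h)\le Dv(y_0,h)$. By the definition of $v$, $Dv(y_0,h)\le Df(x_0,x-x_0)$. Since $f(x)\le f(x_0+A^\sharp h)$, conditions H1 and H2 give
$$\rho\,d(x,S(y_0))^2\le R|A^\sharp h|^2.$$
So $S$ is Lipschitz with the constant $\sqrt{R/\rho}\,\|A^\sharp\|$ of [9], and Theorem 3.1 applies. ∎

## 4. Example

In this section the constants are absolute, and the parameter is written $(y,z)\in\mathbb R^2\times\mathbb R$.

The construction has $N$ stages. Each stage contains an oscillating constraint in $y$ and a switch governed by $z$. A point that follows a moving parameter can keep the switches off most of the time. A selection cannot.

**Proposition 4.1.** *For every large integer $N$ there are a $C$-Lipschitz multifunction $F_N$ on $\mathbb R^3$, with values in the unit ball of a Euclidean space, and a number $t_N$ with*
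$$\exp(-CN^3\log N)\le t_N\le3^{-N},$$
*such that every selection $s$ of $F_N$ on $[0,1]^3$ satisfies $\omega_s(t_N)\ge cNt_N$.*

*Proof.* Let $G_k$ be the union of the intervals of length $3^{-k}$ removed in the construction of the middle-thirds Cantor set. Put
$$c_k(z)=d\big(\operatorname{meas}(G_k\cap(-\infty,z)),\,2\cdot3^{-k}\mathbb Z\big).$$
Then $0\le c_k\le3^{-k}$ and $\sum_k|c_k(z)-c_k(z')|\le|z-z'|$. If two points of the Cantor set differ only in the $k$-th digit, they are at distance $2\cdot3^{-k}$ and their values of $c_k$ differ by $3^{-k}$.

Put $k_1=N$. To stage $i=1,\dots,N$ we attach
$$I_i=\{k_i+1,\dots,k_i+N^2\},\qquad \lambda_j=3^{-k_i-N^2}(4N)^{-j}\ \ (0\le j\le N^2),\qquad \delta_i=\lambda_{N^2}/N,$$
and we let $k_{i+1}$ be the least integer with $3^{-k_{i+1}}\le\delta_i$. Then $t_N=3^{-k_{N+1}}$ has the stated size.

Let $(y(t),z(t))$, $t\ge0$, be a polygonal path of unit speed starting at the origin. We attach to it a curve $x_i(t)$ for each stage, omitting the index $i$ where possible.

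*Step 1: the oscillating constraint.* We use a chain of trailers, a classical system in control theory [11]. Let $u(\alpha)=(\cos\alpha,\sin\alpha)$ and $y_{N^2}=y$. For $j=N^2,\dots,1$, starting from $\alpha_j(0)=0$, define
$$N\lambda_j\dot\alpha_j=b_j:=(\dot y_j,u'(\alpha_j)),\qquad y_{j-1}=y_j-N\lambda_ju(\alpha_j).$$
Then $|\dot y_{j-1}|^2=|\dot y_j|^2-b_j^2$, so $|\dot y_j|\le1$ and $\sum b_j^2\le1$. Also $|y_j-y|\le\lambda_j/3$.

Let $\chi_1,\dots,\chi_N$ be the piecewise linear partition of unity on the circle with nodes $2\pi l/N$. Put $n_l=u'(2\pi l/N)$ and
$$\phi_{jl}=\lambda_j\,\chi_l(\alpha_j)\,e^{\mathrm i(n_l,y_j)/\lambda_j}\in\mathbb C\qquad(1\le j\le N^2,\ 1\le l\le N).$$
Where $\chi_l(\alpha_j)\ne0$, we have $|(n_l,\dot y_j)|\le|b_j|+2\pi/N$. Hence $\sum_l|\dot\phi_{jl}|^2\le C(b_j^2+N^{-2})$. The vector $\phi=(\phi_{jl})$ therefore satisfies
$$|\dot\phi|\le C,\qquad |\phi|\le\lambda_0,\qquad \operatorname{Re}\sum_l\phi_{jl}\,e^{-\mathrm i(n_l,y)/\lambda_j}\ge\frac{\lambda_j}2. \tag{12}$$

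*Step 2: the switch.* For $\ell=(\ell_k)_{k\in I_i}$, put
$$\eta(\ell,z)=\Big(N^{-2}\sum_{k\in I_i}3^k|\ell_k-c_k(z)|-\tfrac18\Big)^+ ,$$
a convex function of $\ell$. Solve
$$\dot\ell_k=N^{-2}\,\eta\;3^k\big(c_k(z)-\ell_k\big),\qquad \ell_k(0)=0,$$
and set $x_i=(N\ell,\eta\phi)$. We have $0\le\ell_k\le3^{-k}$, so $\eta\le1$ and $|\dot\ell_k|\le\eta/N^2$.

Let $\zeta_i=\sum_{k\in I_i}|\frac d{dt}c_k(z)|$, so that $\sum_i\zeta_i\le1$. Then $|N\dot\ell|\le\eta$ and $|\dot\eta|\le(\eta+\zeta_i)/\lambda_0$. By (12),
$$|\dot x_i|\le C(\eta+\zeta_i)\le C. \tag{13}$$
The function $\Psi=\sum_{k\in I_i}|\ell_k-c_k(z)|$ lies in $[0,3^{-k_i}]$ and satisfies $\dot\Psi\le\zeta_i-\eta/8$. Thus
$$\int_{t'}^t|\dot x_i|\le C\int_{t'}^t\zeta_i+C3^{-k_i}. \tag{14}$$

*Step 3: sharing the speed.* Let $L_i(t)$ be the sum of the lengths of $x_i,\dots,x_N$ on $[0,t]$, with $L_{N+1}=0$. Use (13) for stage $i$ and (14) for the later stages. For an absolute constant $\kappa$, this gives
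$$L_i(t)-L_i(t')\le\kappa(t-t')+C\delta_i\qquad(t'\le t).$$
Put $B_i(t)=\min_{0\le t'\le t}\big(L_i(t')+\kappa(t-t')\big)$. This function is nondecreasing and $\kappa$-Lipschitz, and
$$0\le L_{i+1}-B_{i+1}\le L_i-B_i\le C\delta_i .$$
Where $B_i<L_i$, we have $\dot B_i=\kappa$. Where $B_i=L_i$, we also have $B_{i+1}=L_{i+1}$. In both cases $\dot B_i\ge\dot B_{i+1}$ a.e.

Let $\tilde x_i(t)$ be the point of the curve $x_i$ at arc length $B_i(t)-B_{i+1}(t)$. It depends only on the path up to time $t$, and $|\tilde x_i-x_i|\le C\delta_i$. The curve $\tilde x=(\tilde x_i)_i$ has speed at most $\dot B_1\le\kappa$ and stays in the unit ball.

Define $F_N(y,z)$ as the closed convex hull of the terminal values of $\tilde x$ over all paths ending at $(y,z)$. Prolonging a path by a segment shows that $F_N$ is $\kappa$-Lipschitz.

Consider a point within $Ct_N$ of $F_N(y,z)$, and let $(N\ell,\psi)$ be its coordinates of stage $i$. They lie within $C\delta_i\le C\lambda_j/N$ of a convex combination of terminal values of $x_i$. By (12) and the convexity of $\eta$,
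$$\operatorname{Re}\sum_l\psi_{jl}\,e^{-\mathrm i(n_l,y)/\lambda_j}\ge\lambda_j\Big(\frac{\eta(\ell,z)}2-\frac C{\sqrt N}\Big),\qquad \sum_l|\psi_{jl}|\le2\lambda_j. \tag{15}$$

*Step 4: the lower bound.* Let $s$ be a selection on $[0,1]^3$, and let $\tilde s$ be its multilinear interpolation on the grid of mesh $t_N$. Then $\tilde s$ is a $Ct_N$-selection, and its Lipschitz constant $L$ is at most $C\omega_s(t_N)/t_N$. It suffices to show that $L\ge N/15$, so we may suppose $L\le N/8$.

Take $y$ uniformly in $[0,1]^2$ and, independently, $z$ according to the Cantor measure. Changing the $k$-th digit of $z$ changes $c_k$ by $3^{-k}$, and changes the coordinate $\ell_k$ of $\tilde s$ by at most $3^{-k}/4$. The mean of $3^k|\ell_k-c_k|$ is therefore at least $3/8$. So at every stage the mean of $\eta$ is at least $1/4$.

For fixed $z$, the planar vector field $\sum_ln_l\operatorname{Im}\big(\psi_{jl}e^{-\mathrm i(n_l,y)/\lambda_j}\big)$ is bounded by $2\lambda_j$. By (15), its divergence is at most
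$$\sum_l|D_y\psi_{jl}|-\frac\eta2+\frac C{\sqrt N}.$$
By the divergence theorem, the mean of $\sum_l|D_y\psi_{jl}|$ is at least $1/10$ for large $N$. Sum over the $N^3$ pairs $(i,j)$ and apply Cauchy–Schwarz to the $N^4$ terms. This gives $N^3/10\le N^2\sqrt2\,L$, whence $L\ge N/15$. ∎

**Theorem 4.1.** *Let $m\ge3$.*

*i) There is a 1-Lipschitz multifunction $F:\mathbb R^m\rightrightarrows\ell^2$ with compact values such that every selection $s$ on $[0,1]^m$ satisfies*
$$\limsup_{t\searrow0}\frac{\omega_s(t)}{t(\log1/t)^\beta}=\infty\qquad\text{for every }\beta<\tfrac13. \tag{16}$$

*ii) There is a program (1) satisfying H1–H3, with $v(y)=\frac12|y|^2$, for which (16) holds for every choice $s(y)$ of an optimal solution on $[0,1]^m$.*

*Proof.* i) For a large $n_0$, take the product of the multifunctions $n^{-1}F_{2^n}$, $n\ge n_0$, in the Hilbert sum of their ranges. Regard it as a function of the first three coordinates of $\mathbb R^m$. It is Lipschitz with compact values, and we divide it by its Lipschitz constant. For $N=2^n$, Proposition 4.1 gives $\omega_s(t_N)\ge cNt_N/\log N$, while $\log(1/t_N)\le CN^3\log N$. This proves (16).

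ii) Let $H=\mathbb R^m\times\ell^2$ and $A(y,x)=y$. For $a\in\mathbb R^m$, consider the convex function
$$f_a(y,x)=\tfrac12|a|^2+(a,y-a)+\tfrac18\big(|y-a|^2+d(x,F(a))^2\big),$$
and put $f=\sup_af_a$. If $x_0\in F(y_0)$, then
$$d(x,F(a))^2\le3\big(|x-x_0|^2+|y-y_0|^2+|y-a|^2\big).$$
Since $\frac12|a|^2+(a,y-a)=\frac12|y|^2-\frac12|y-a|^2$, we deduce
$$f_{y_0}(y,x)\le f(y,x)\le\tfrac12|y_0|^2+(y_0,y-y_0)+|y-y_0|^2+|x-x_0|^2. \tag{17}$$
So $f$ is convex and continuous. At $(y_0,x_0)$ it is differentiable and equal to $\frac12|y_0|^2$. Also $f(y,x)\ge f_y(y,x)=\frac12|y|^2+\frac18d(x,F(y))^2$. Hence $v(y)=\frac12|y|^2$ and $S(y)=\{y\}\times F(y)$.

The inequalities (17) are H1 and H2 with $\rho=1/4$ and $R=2$, and differentiability gives H3. The conclusion follows from i). ∎

**Remark.** Let $\beta_m$ be the infimum of the exponents that can replace $0.49$ in Theorem 3.1. We have proved that $\beta_m\le0.49$ for every $m$, and that $\beta_m\ge1/3$ for $m\ge3$. The polynomial bounds of §§2 and 3 were not optimized, and we have not determined $\beta_m$.
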